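# The upper edge of the mass spectrum of the Sherrington–Kirkpatrick model near T = 0

Claude

*Autonomous unpublished manuscript*

**Abstract.** Studies of the Hessian of the Parisi solution have concentrated on its lightest modes. We ask how heavy a mode can be, and how many heavy modes there are. We consider the Sherrington–Kirkpatrick model in zero field, with the Hessian defined by the usual $n\to0$ block-diagonalization, and prove that all masses are smaller than 1 at every $T<T_c$. For small $T$ each Longitudinal-Anomalous block has one isolated eigenvalue close to this ceiling. For Parisi parameter $x\gg T$, its distance from 1 is asymptotically one half of the corresponding eigenvalue of the Parisi matrix. For small $T$ the light and heavy bands also merge into a single interval $[0,\lambda_{\max}]$, with $\lambda_{\max}=1-\frac12(1-q_c)+O(T^3)$, where $q_c$ is the largest overlap. The $j$-th longitudinal eigenvalue is of order $\min\{1,(\ln T/j)^2\}$, uniformly in $j$ and in small $T$. The spectrum therefore does not collapse onto two values as $T\to0$, contrary to an earlier proposal. The proofs use an exact sum rule and Lopatto's results on the Parisi measure, and assume no scaling ansatz.

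## 1. Introduction

The expansion around Parisi's solution [1] of the Sherrington–Kirkpatrick (SK) model is governed by the Hessian

$$M^{ab;cd}=\delta_{(ab);(cd)}-\beta^2\big[\langle s^as^bs^cs^d\rangle-\langle s^as^b\rangle\langle s^cs^d\rangle\big],\qquad \beta=1/T. \tag{1}$$

Its eigenvalues are the bare masses of spin glass field theory. Just below $T_c=1$ they form a light band starting at zero and a separate heavy band at $O(T_c-T)$ [2]. The light band decides stability, and has received most of the attention [2, 3].

Crisanti and De Dominicis [4] took up the opposite limit $T\to0$. They separated an *inner* region $x\lesssim T$ of the Parisi parameter from an *outer* region $x\gg T$. Using Pankov's scaling [5], they argued that in the outer region the bands collapse onto two eigenvalues, $0$ and $\alpha-1$, where $\alpha=\lim\beta^2(1-q_c)\approx1.6$.

Their positive eigenvalue raises a question about the other edge of the spectrum. For an integer number $n$ of replicas the bracket in (1) is a covariance, so no mass exceeds 1. At $n=0$ this argument is lost. Does the ceiling survive, do the masses reach it, and how many of them stay of order one?

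We answer these questions in zero field. The ceiling holds at all $T<1$. For small $T$, the Longitudinal-Anomalous (LA) block labelled by the overlap $\kappa\in[0,q_c]$ has an isolated top eigenvalue

$$\lambda_1(\kappa)=1-\tfrac12\hat Q(\kappa)\big[1+O(\sqrt{1-\kappa})\big],\qquad \hat Q(\kappa)=\int_\kappa^1x(q)\,dq. \tag{2}$$

The numbers $\hat Q(\kappa)$ are the eigenvalues of the Parisi matrix $Q^{ab}$, and in the outer region the relative error is $O(T/x)$. The whole spectrum is then one interval, which tends to $[0,1]$. The longitudinal block alone has of order $\ln(1/T)$ masses of order one. These results contradict the collapse proposed in [4].

The closest rigorous work is the convexity theorem of Ho [6] and of Chen, Issa and Mourrat [7], which amounts to the bound $M\le1$ in the longitudinal block. Our proof of the ceiling extends the diagonal dominance argument of [7] to all blocks. To our knowledge, (2), the merging of the bands and the counting law are new. Stability, $M\ge0$, is not our subject, although we need it and obtain it on the way. We rely on Lopatto's description of the Parisi measure [8].

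The paper is organized as follows. Section 2 recalls the two Sectors and the facts we use. Section 3 fixes the scales near $T=0$. Section 4 expresses the Hessian through spin averages and derives the sum rule. Sections 5 and 6 treat the Replicon and LA Sectors, and Section 7 concludes. Three Appendices contain the estimates.

## 2. The Hessian and the Parisi solution

### 2.1 The two Sectors

Take $R$ steps of replica symmetry breaking, with box sizes $p_0=n,\dots,p_{R+1}=1$ and overlaps $Q_0<\dots<Q_R$. Let $M^{i;j}_u$ be the LA element with $a\cap b=i$, $c\cap d=j$ and cross-overlap $u$. Let $M^{i;i}_{u;v}$ be the element with two cross-overlaps $u,v$, and let $\Delta_u$ be the backward difference in $u$. By [9], the Replicon eigenvalues are

$$\sum_{u\ge k}\sum_{v\ge l}p_up_v\,\Delta_u\Delta_vM^{i;i}_{u;v},\qquad k,l\ge i+1, \tag{3}$$

and the LA blocks, for $k=0,\dots,R+1$, are

$$\Lambda_k(i)\,\delta_{ij}+\tfrac14\big(p_j^{(k-1)}-p_{j+1}^{(k-1)}\big)\sum_{u\ge k}p_u^{(i,j)}\Delta_uM_u^{i;j}. \tag{4}$$

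Here $p_u^{(\cdots)}$ is $p_u$ doubled once for each upper index smaller than $u$, and $\Lambda_k(i)$ is (3) at the pair $(i+1,\max(k,i+1))$. The weight in (4) is that of eq. (37) of [9]; in [4] it is printed with $k$ in place of $k-1$. At $n=0$ the blocks $k=0$ and $k=1$ coincide.

### 2.2 The frozen field

Let $\mu$ be the overlap distribution, $x(t)=\mu([0,t])$ and $\gamma=\beta x$. Dots and primes denote derivatives in the overlap $t$ and the field $y$. The free energy $\Phi$, the magnetization $m=\Phi'$ and the frozen field $X$ satisfy [1, 10]

$$\dot\Phi=-\tfrac12(\Phi''+\gamma m^2),\quad \Phi(1,y)=T\ln\cosh\beta y,\qquad dX_t=\gamma\, m(t,X_t)\,dt+dW_t,\quad X_0=0.$$

For $t\ge q_c$ we have $\gamma=\beta$ and $m=\tanh\beta y$, and we use these expressions up to $t=\infty$. We write $m_t=m(t,X_t)$, $m'_t=m'(t,X_t)$ and so on. The filtration is $\mathcal F_t$, and $P(t,y)$ is the density of $X_t$.

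Itô's formula gives $dm_t=m_t'\,dW_t$ and $dm'_t=-\gamma m_t'^2dt+m''_t\,dW_t$. As $t\to\infty$, $m_t\to\pm1$ and $m_t',m_t''\to0$. Hence

$$m'_t=\mathbb E\Big[\int_t^\infty\gamma\, m_v'^2\,dv\,\Big|\,\mathcal F_t\Big]=\gamma(t)(1-m_t^2)+\int_{(t,q_c]}\mathbb E[1-m_s^2|\mathcal F_t]\,d\gamma(s). \tag{5}$$

By Girsanov's theorem, the law of $X$ on $[0,t]$ has density

$$\exp\Big(\gamma(t)\Phi(t,B_t)-\int_{[0,t]}\Phi(v,B_v)\,d\gamma(v)\Big) \tag{6}$$

with respect to that of a Brownian motion $B$.

For the Parisi measure in zero field and $T<1$, we use the following results of [8] (Theorem 1.1, Lemma 2.6, and Propositions 2.1, 3.1 and 4.1), rescaled to our units.

* **(P1)** The support of $\mu$ is $[0,q_c]$, with $0<q_c<1$. The measure consists of a smooth density and an atom at $q_c$. On the support $\mathbb Em_t^2=t$, and hence $\mathbb Em_t'^2=1$.
* **(P2)** The function $m$ is odd in $y$, $m'>0$, and all $y$-derivatives of $m$ are bounded and continuous.
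* **(P3)** For $0<t\le q_c$, the functions $m'e^{2\gamma\Phi}$ and $Pe^{-\gamma\Phi}$ are even and log-concave in $y$.

We put $\bar t=1-t$ and $\sigma(t)=m'(t,0)$. For $t\le q_c$, (5) and (P1) give

$$\chi(t):=\mathbb Em_t'=\int_t^1\gamma(v)\,dv=\beta\hat Q(t).$$

Constants $c,C,T_0$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, are positive and absolute unless a dependence is indicated.

## 3. Scales near T = 0

The following bounds replace Pankov's ansatz. They are proved in Appendix A.

**Lemma 1.** *Let $T<1$, $0\le t\le q_c$ and $y\ge0$.*

*(a) $1\le\sigma\chi\le3$ and $\bar t/2\le\chi^2\le12\,\bar t$.*

*(b) $\sigma(1-m)\le m'\le\sigma$, $\ m\ge1-e^{-\sigma y}$, and $\mathbb E[m_t';|X_t|>y]\le\chi e^{-\sigma y/2}$.*

*(c) $\gamma\le\sigma\le\sqrt{18/\bar t}$, also for $q_c<t<1$. If $\bar t\le1/50$, then $\gamma(t-)\ge1/(33\sqrt{\bar t})$.*

*(d) $|\partial_y^km|\lesssim\bar t^{-k/2}$ for $k\le3$. If $\bar t>2\bar q_c$, then $\dot\gamma\lesssim\bar t^{-3/2}$.*

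Since $\sigma(q_c)=\beta$ and $\chi(q_c)=\beta\bar q_c$, part (a) gives $T\le\chi(q_c)\le3T$, so $\bar q_c\asymp T^2$. The sharper bound $T^2<\bar q_c<2T^2$ at this one point is due to Chen [11].

A simple case shows why no collapse should be expected. By (c), $1-Q\asymp(T/x)^2$ in the outer region, so the overlaps there are indeed almost constant. But (1) multiplies their variation by $\beta^2$. The diagonal element $1-\beta^2(1-Q^2)$ thus varies on the scale $x^{-2}$, however small $T$ is.

The natural variable is $\ln\bar t$. Let $\omega=200$ and $t_j=1-\omega^{-2j}$, and let $L$ be the largest integer with $t_{L+1}\le q_c$. For small $T$ we have $L\asymp\ln\beta$. We divide $[0,q_c]$ into the *shells* $I_j=[t_j,t_{j+1})$, $0\le j<L$, and $I_L=[t_L,q_c]$. By (a) and (c),

$$\bar t\asymp\omega^{-2j}\ \text{ and }\ \chi(t)\asymp\omega^{-j}\ \text{ on }I_j,\qquad \omega^j\le\int_{I_j}d\gamma,\qquad\sup_{I_j}\gamma\lesssim\omega^j. \tag{7}$$

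The lower bound holds because $200/33-\sqrt{18}>1$.

## 4. Spin averages

### 4.1 The blocks as integral operators

At $n=0$, the recursion for spin averages in Section 4 of [4] has the following meaning. Each replica carries a copy of $X$, and its spin is $m_\infty$. Two replicas with $a\cap b=i$ share their path up to time $Q_i$ and continue independently. The cross-overlap $R+1$ corresponds to time $\infty$. A sum $\sum_{u\ge k}p_u\Delta_u$ is then the integral $T\int_\kappa^\infty\gamma(t)\,d(\cdot)$, with $\kappa=Q_{k-1}$.

From now on we label levels by their overlaps. In the Replicon geometry the four-spin average is $\mathbb E\big[\mathbb E(m_u^2|\mathcal F_r)\,\mathbb E(m_v^2|\mathcal F_r)\big]$. By (5), the eigenvalue (3) is

$$\lambda_{\rm R}(r;k,l)=1-\mathbb E\big[\mathbb E(m_k'|\mathcal F_r)\,\mathbb E(m_l'|\mathcal F_r)\big],\qquad r\le k,l\le q_c. \tag{8}$$

In the LA geometry, take direct overlaps $r\le s$ and cross-overlap $t$. The average $V(t)$ equals

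$$\mathbb E\big[\mathbb E(m_r^2|\mathcal F_t)\,\mathbb E(m_s^2|\mathcal F_t)\big],\qquad \mathbb E[m_rm_tm_s^2],\qquad \mathbb E[m_rm_sm_t^2]$$

for $t\le r$, $r\le t\le s$ and $t\ge s$, respectively. Define

$$\eta^r_t=\tfrac12\,\partial_y\mathbb E[m_r^2\,|\,X_t=y]\Big|_{y=X_t}\ \ (t\le r),\qquad \eta_t^r=m_rm_t'\ \ (t\ge r).$$

By Itô's formula, $\dot V$ equals $4$, $2$ and $1$ times $\mathbb E[\eta^r_t\eta^s_t]$ in the three ranges. The weights in (4) are $1$, $2$ and $4$, so the product is the same in all three. The block (4) therefore becomes

$$(M_\kappa f)(r)=\Lambda_\kappa(r)f(r)+\int K_\kappa(r,s)f(s)\,d\nu_\kappa(s), \tag{9}$$

$$\Lambda_\kappa(r)=1-\mathbb E[m'_rm'_{r\vee\kappa}],\qquad K_\kappa(r,s)=\int_\kappa^\infty\gamma(t)\,\mathbb E[\eta^r_t\eta^s_t]\,dt .$$

Summing the factors $\beta(p_{j+1}^{(k-1)}-p_j^{(k-1)})$ shows that $\nu_\kappa([0,s])$ is $\gamma(s)$ for $s<\kappa$ and $2\gamma(s)$ for $s\ge\kappa$. Thus $\nu_\kappa$ has total mass $2\beta$, and by (7) it satisfies $\omega^j\le\nu_\kappa(I_j)\lesssim\omega^j$.

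Equations (8) and (9) are exact for every $R$, and contain $R$ only through $\mu$. By the *spectrum of the Hessian* we mean the values of (8) together with the spectra of the self-adjoint operators $M_\kappa$ on $L^2(\nu_\kappa)$, $0\le\kappa\le q_c$, with $\mu$ the Parisi measure. The longitudinal block is $M_0$.

### 4.2 Properties of the kernel

Let $f_1,f_2$ be odd, and let $F$ be a functional of $|X|$. Reflecting the path at its first zero after time $r$ gives

$$\mathbb E[f_1(X_r)f_2(X_s)F]=\mathbb E\big[f_1(|X_r|)f_2(|X_s|)F;\ X\ne0\text{ on }[r,s]\big]. \tag{10}$$

Differentiating the flow gives, for $t\le r$,

$$\eta^r_t=\mathbb E\big[m_rm_r'\,e^{\int_t^r\gamma m'_vdv}\,\big|\,\mathcal F_t\big]. \tag{11}$$

By reflection, this is an odd function of $X_t$ that is nonnegative for $X_t\ge0$. So the integrand of $K_\kappa$ is nonnegative. Keeping only the times beyond $r\vee s\vee\kappa$, and using (5), we find

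$$K_\kappa(r,s)\ge\mathbb E[m_rm_sm'_{r\vee s\vee\kappa}]\ge0. \tag{12}$$

We need two quantitative facts, proved in Appendices B and C.

**Lemma 2.** *For $T<1$ and $\theta\in(0,1)$, if $r\le s\le t\le q_c$ and $\bar s\ge\theta\bar r$, then $\mathbb E[m_rm_sm'_t]\ge c_\theta\,r\,\chi(t)$.*

**Lemma 3.** *Let $T<1$ and $0\le r<s\le q_c$. Regard $\eta^r$ as a vector of $\mathcal H=L^2(\gamma\,dt\otimes\mathbb P)$, so that $K_0$ is the Gram kernel of these vectors.*

*(a) $\|\eta^s-\eta^r\|^2\le2\sigma(s)(s-r)$.*

*(b) If $s-r\le c\,\bar s$, the squared distance from $\eta^s$ to the span of $\{\eta^v:v\le r\}$ is $\gtrsim(s-r)/\sqrt{\bar s}$.*

By (a), $K_\kappa(r,s)$ is jointly continuous in its three arguments. The quantile function of $\nu_\kappa$ is continuous, and it depends continuously on $\kappa$ in the uniform norm. Pulling (9) back by this function gives a norm-continuous family of operators on $L^2[0,2\beta]$. Since $\Lambda_\kappa$ vanishes at the atoms of $\nu_\kappa$, the pull-back only adds zero eigenvalues. The spectrum of $M_\kappa$ is therefore continuous in $\kappa$, and bounds that are uniform in $\kappa>0$ extend to $\kappa=0$.

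### 4.3 A sum rule

Rescaling the frozen field at level $\kappa$ suggests the trial vector $u(r)=\min(r/\kappa,1)$. The Hessian acts on it explicitly.

**Lemma 4.** *For $T<1$ and $0<\kappa\le q_c$,*

$$(1-M_\kappa)u=g,\quad g(r)=\frac{\mathbb E[X_\kappa\eta_\kappa^r]}{\kappa},\qquad J:=\langle u,g\rangle=\frac{\chi(\kappa)}\kappa-\frac{\mathbb E[X_\kappa^2m_\kappa']}{\kappa^2}. \tag{13}$$

*Proof.* For $t\ge\kappa$ put

$$Z_t=\int\eta^s_t\,u(s)\,d\nu_\kappa(s),\qquad S_t=2\gamma(t)m_t-\int_{[0,t]}m_s\,u(s)\,d\nu_\kappa(s).$$

Then $(K_\kappa u)(r)=\int_\kappa^\infty\gamma\,\mathbb E[\eta^r_tZ_t]\,dt$. Beyond $\kappa$ we have $u\,d\nu_\kappa=2\,d\gamma$, so $dS=2\gamma\,dm$. The $y$-derivative of (5) reads $2\int_{(t,q_c]}\eta_t^s\,d\gamma(s)=-m_t''-2\gamma m_tm'_t$. Therefore

$$Z=-m''-m'S. \tag{14}$$

Both $\zeta=m'$ and, for $t\le r$, $\zeta=\eta^r$ solve $\dot\zeta+\frac12\zeta''+\gamma(m\zeta)'=0$. Along $X$, the drift of $\zeta$ is $-\gamma m'\zeta$ and that of $\zeta'$ is $-2\gamma m'\zeta'-\gamma m''\zeta$. Hence $\zeta'+\zeta S$ has drift $\gamma\zeta Z$. For $\zeta=m'$ this process tends boundedly to zero as $t\to\infty$.

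We integrate in time, using $(\eta^r)'=m'^2+mm''$ at $t=r$ and $\mathbb Em_r'^2=1$. This gives

$$(K_\kappa u)(r)=\begin{cases}-\mathbb E\big[m_r(m_\kappa''+m_\kappa'S_\kappa)\big],& r\le\kappa,\\[2pt] 1-\mathbb E\big[(\eta^r)'_\kappa+\eta^r_\kappa S_\kappa\big],&r\ge\kappa.\end{cases}$$

Now $S_\kappa=\gamma(\kappa)m_\kappa-\int_{[0,\kappa]}m\,u\,d\gamma$ is the logarithmic derivative of the density (6), at $t=\kappa$, under the shift $B\to B+\epsilon u$. Let $D_u$ denote the derivative along this shift. Gaussian integration by parts gives

$$\mathbb E[D_uF+FS_\kappa]=\kappa^{-1}\mathbb E[FX_\kappa].$$

For $r\le\kappa$, the choice $F=m_rm'_\kappa$ yields $K_\kappa u=u\,\mathbb E[m'_rm'_\kappa]-g$. For $r\ge\kappa$, the choice $F=\eta^r_\kappa$ yields $K_\kappa u=1-g$. Adding $\Lambda_\kappa u$ proves the first identity. The second follows from $J=\kappa^{-1}\mathbb E[X_\kappa Z_\kappa]$, (14), and the choice $F=X_\kappa m'_\kappa$. ∎

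## 5. Replicon Sector

**Theorem 1.** *For every $T<1$ the Replicon eigenvalues fill exactly the interval $[0,\,1-\beta^2(1-q_c)^2]$. Those with a given direct overlap $r$ cover $[0,\,1-C(x(r)+T)]$.*

*Proof.* The process $m'$ is a positive supermartingale. So the expectation in (8) is at most $\mathbb Em_r'^2=1$, and at least $\mathbb E[\mathbb E(m'_{q_c}|\mathcal F_r)^2]\ge\chi(q_c)^2$. All values in between occur, since $\lambda_{\rm R}(0;k,k)=1-\chi(k)^2$ and $\chi(0)=1$.

For fixed $r$, the continuous function $k\mapsto\lambda_{\rm R}(r;r,k)$ starts at $0$ and ends at $1-\mathbb E[m'_rm'_{q_c}]\ge1-3T\sigma(r)$. By Lemma 1(c), $\sigma\lesssim1+\gamma$. ∎

The zero modes $\lambda_{\rm R}(r;r,r)=0$ are the familiar ones [2, 3]. For $T\ll x\ll1$, the band above them covers almost all of $[0,1]$.

## 6. Longitudinal-Anomalous Sector

In Sections 6.1 and 6.2 we take $\kappa>0$ in the proofs, and write $A=1-M_\kappa$, $\nu=\nu_\kappa$ and $\chi=\chi(\kappa)$.

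### 6.1 The ceiling

**Theorem 2.** *For every $T<1$ there is $c_T>0$ such that $0\le M_\kappa\le1-c_T$ for all $\kappa\in[0,q_c]$. No block has an eigenvector with eigenvalue zero.*

*Proof.* Put $f=u\varphi$. Expanding the square and using (13) gives

$$\langle f,Af\rangle=\mathcal E+\int f^2\,\frac gu\,d\nu,\qquad \mathcal E=\frac12\iint K_\kappa(r,s)\,u(r)u(s)\,[\varphi(r)-\varphi(s)]^2\,d\nu\,d\nu . \tag{15}$$

By (12), $\mathcal E\ge0$. From (10), (11) and $|m_\kappa|\le\sigma(\kappa)|X_\kappa|$ we get

$$g(r)\ge\frac{\mathbb E[m_\kappa m_rm'_{r\vee\kappa}]}{\kappa\,\sigma(\kappa)}\ge0 .$$

Lemmas 1 and 2 then show that

$$g(r)\ge c_\theta\,u(r)\qquad\text{if } r,\kappa\le1-\theta. \tag{16}$$

The choice $\theta=\bar q_c$ proves the upper bound.

For the rest let $\kappa\ge0$. By Theorem 1, $\Lambda_\kappa\ge0$. Since $K_\kappa$ is a Gram kernel, keeping only $t\ge q_c$ gives

$$\langle f,M_\kappa f\rangle\ge\mathbb E[m'_{q_c}h^2],\qquad h=\int m_rf\,d\nu=\int_0^{q_c}\Big(\int_{(t,q_c]}f\,d\nu\Big)dm_t .$$

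If the form vanishes, then $h=0$. By the Itô isometry and (P1), the inner integral then vanishes for all $t$, so $f=0$. ∎

### 6.2 The heaviest mode of each block

**Theorem 3.** *Let $T\le T_0$ and $0\le\kappa\le q_c$. The top of the spectrum of $M_\kappa$ is a simple eigenvalue $\lambda_1(\kappa)$, and the rest of the spectrum lies below $1-c\chi(\kappa)$. Moreover*

$$1-\lambda_1(\kappa)\asymp\hat Q(\kappa),\qquad 1-\lambda_1(\kappa)=\tfrac12\hat Q(\kappa)\big[1+O(\sqrt{1-\kappa})\big].$$

*The normalized eigenvector is within $O(\sqrt T)$ of a constant unit vector.*

*Proof. Step 1: a Poincaré inequality.* Let $\varphi_j$ be the $\nu$-average of $\varphi$ over $I_j$, for $j\ge1$. Set $I_{L+1}=I_L$ and $\varphi_{L+1}=\varphi_L$. For $r\in I_j$ and $s\in I_{j+1}$ we have $u(s)\ge\frac12$. By (7), (12) and Lemma 2, we also have $K_\kappa(r,s)\gtrsim r\,\omega^{-j}\chi$. Keeping only these pairs in (15), and applying Jensen's inequality in $s$, we obtain

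$$\mathcal E\gtrsim\chi\sum_{j=0}^L\int_{I_j}r\,u\,(\varphi-\varphi_{j+1})^2\,d\nu .$$

In particular $\sum_{j\ge1}\omega^j(\varphi_j-\varphi_{j+1})^2\lesssim\mathcal E/\chi$. Now

$$\omega^{j/2}|\varphi_j-\varphi_L|\le\sum_{i\ge j}\omega^{-(i-j)/2}\,\omega^{i/2}|\varphi_i-\varphi_{i+1}| .$$

Young's convolution inequality gives $\sum_{j\ge1}\omega^j(\varphi_j-\varphi_L)^2\lesssim\mathcal E/\chi$. Hence

$$\int r\,u\,(\varphi-\varphi_L)^2\,d\nu\lesssim\mathcal E/\chi. \tag{17}$$

If $\kappa\ge\frac12$, then $u\le2r$, and (17) gives

$$\|f-\varphi_Lu\|^2\lesssim\langle f,Af\rangle/\chi. \tag{18}$$

Suppose instead that $\kappa\le1-\theta$, with $\theta\le\omega^{-4}$ fixed. Then (15) and (16) give $\int_{I_0\cup I_1}f^2d\nu\le C_\theta\langle f,Af\rangle$. Combining this with (17) on $I_1$, we get $\varphi_L^2\le C_\theta\langle f,Af\rangle$. These two bounds control the shell $I_0$, and (17) controls the others. So (18) holds for every $\kappa$. Since $\|u\|^2\le2\beta$, we also obtain

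$$A\ge c_\theta T\qquad\text{if }\kappa\le1-\theta. \tag{19}$$

*Step 2: the trial vector.* We have

$$\|1-u\|^2\le2\beta-\|u\|^2=\int_0^\kappa2r\kappa^{-2}\gamma(r)\,dr\le6,$$

using $\gamma(\frac12)\le6$ if $\kappa\le\frac12$, and $\int_0^1\gamma=1$ otherwise.

If $\kappa\ge\frac12$, Lemma 1 gives $\mathbb E[X_\kappa^2m_\kappa']\le8\chi^3$ and $\bar\kappa\le2\chi^2$. By (13), $J=\chi[1+O(\chi^2)]$.

If $\kappa\le\frac12$, then $|m''_\kappa|\lesssim|X_\kappa|$ and $m'_\kappa\lesssim1$. Both $X_\kappa$ and $S_\kappa$ have second moment $O(\kappa)$. So (14) gives $J=\kappa^{-1}\mathbb E[X_\kappa Z_\kappa]\lesssim1$.

In both cases $J/\|u\|^2\lesssim T\chi$. By (18), $A\ge b:=c\chi$ on the hyperplane $\varphi_L=0$. For small $T$, the min-max principle shows that $A$ has exactly one eigenvalue $a=1-\lambda_1$ below $b$, that it is simple, and that

$$a\le J/\|u\|^2\lesssim T\chi. \tag{20}$$

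The part of $u/\|u\|$ orthogonal to the eigenvector has squared norm at most $J/(b\|u\|^2)\lesssim T$. Together with $\|1-u\|^2\le6$, this proves the statement on the eigenvector.

*Step 3: the residual.* Let $\kappa\ge\frac12$. For $r\le\kappa$, Lemma 1 gives $g(r)\le2\,\mathbb E[|X_\kappa|m'_\kappa]\le4\chi^2$.

For $r>\kappa$, put $\psi(y)=\mathbb E[1-m_r^2|X_\kappa=y]$. At time $\kappa$ we have $2\eta^r=-\psi'$ and $\psi\le1-m^2\le2\chi m'$. By (P3), $yP'\le\gamma|y|P$. Therefore

$$2\kappa\,g(r)=\int(yP)'\psi\,dy\le2\chi\,\mathbb E\big[(1+\gamma|X_\kappa|)m'_\kappa\big]\le6\chi^2 .$$

Since $\nu([0,\kappa])=2\gamma(\kappa)\le6/\chi$ and $\int_{(\kappa,q_c]}g\,d\nu\le J$, we conclude that $\|g\|^2\lesssim\chi^3$.

We now use Temple's argument [12]. Expanding $\langle u,(A-a)(A-b)u\rangle\ge0$ gives

$$a\ge\frac{J-\|g\|^2/b}{\|u\|^2}\ge\tfrac12T\chi\,(1-C\chi).$$

Together with (20) and $T\le\chi\asymp\sqrt{\bar\kappa}$, this proves the asymptotic formula for $\kappa\ge\frac12$. For $\kappa\le\frac12$ the formula follows from (20) alone. Finally, it gives $a\gtrsim T\chi$ when $\bar\kappa$ is below a small constant $\theta$, and (19) covers the remaining $\kappa$. ∎

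### 6.3 Counting the longitudinal masses

Since $\Lambda_0=0$, the block $M_0$ is a positive integral operator of trace class. Let $\lambda_1\ge\lambda_2\ge\dots$ be its eigenvalues.

**Theorem 4.** *For $T\le T_0$ and all $i\ge1$,*

$$\lambda_i\asymp\min\{1,\ (\ln\beta/i)^2\}.$$

*Proof. Upper bound.* We have $M_0=\mathcal B^*\mathcal B$, where $\mathcal Bf=\int\eta^rf\,d\nu_0\in\mathcal H$. Cut each shell into $\ell$ equal intervals, and on each of them replace $\eta^r$ by its value at the left endpoint. The resulting operator has rank at most $\ell(L+1)$. By Lemma 3(a) and (7), its squared Hilbert–Schmidt distance from $\mathcal B$ is $O(L/\ell)$. So

$$\sum_{i>\ell(L+1)}\lambda_i\lesssim L/\ell,\qquad\text{and hence}\qquad\lambda_{2\ell(L+1)}\lesssim\ell^{-2}.$$

With $\lambda_1\le1$, this gives the upper bound.

*Lower bound.* Let $\ell$ exceed a large constant, and use the same intervals in the shells $j<L$. By Lemma 1(d), each has mass $O(\omega^j/\ell)$. Since the shell has mass at least $\omega^j$, at least $c\ell$ of them have mass at least $\omega^j/(2\ell)$. Among these we keep a fixed fraction, in such a way that no two are adjacent and none is the first of its shell. In all we keep $N\gtrsim\ell L$ intervals.

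Take one point $r_k$ in each, in increasing order. The Gram determinant $\det[K_0(r_k,r_l)]$ is the product of the squared distances of each $\eta^{r_k}$ from the span of its predecessors. By Lemma 3(b), a point in $I_j$ contributes a factor $\gtrsim\omega^{-j}/\ell$. All terms in Fredholm's expansion are nonnegative, so for $z>0$

$$\prod_i(1+z\lambda_i)\ge z^N\int_{r_1<\dots<r_N}\det[K_0(r_k,r_l)]\,d\nu_0^{\otimes N}\ge(cz/\ell^2)^N .$$

Choose $z=e\ell^2/c$, and use monotonicity in $z$. For all $z$ above a constant $z_0\ge1$ we get

$$\sum_i\ln(1+z\lambda_i)\ge c_1Y,\qquad Y=L\sqrt z .$$

By the upper bound, $z\lambda_i\le CY^2/i^2$. The terms with $i\le\epsilon Y$ or $i>Y/\epsilon$ therefore contribute at most

$$Y\Big[\int_0^\epsilon\ln(1+C/v^2)\,dv+2C\epsilon\Big],$$

which is below $c_1Y/2$ for a small constant $\epsilon$. At most $Y/\epsilon$ terms remain, so the first of them has $z\lambda_i\ge c_1\epsilon/2$. Thus $\lambda_i\gtrsim1/z$ whenever $i\le\epsilon L\sqrt z$. Taking $z=\max\{z_0,(i/\epsilon L)^2\}$ completes the proof. ∎

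Both halves of the proof proceed shell by shell. They hold equally for the compression of $M_0$ to the shells $j\ge L/2$, where $x\gtrsim\sqrt T$. The law therefore cannot be attributed to the inner region.

### 6.4 The whole spectrum

**Theorem 5.** *For $T\le T_0$ the spectrum of the Hessian is an interval $[0,\lambda_{\max}]$, with*

$$\lambda_{\max}=1-\tfrac12(1-q_c)+O(T^3).$$

*Proof.* Recall that $\hat Q(q_c)=\bar q_c$ and $T^2\le\bar q_c\le3T^2$. The Replicon band ends at $1-\beta^2\bar q_c^{\,2}$, which lies between $1-9T^2$ and $1-\bar q_c$. By Theorem 3, $\lambda_1(0)\le1-cT$ is inside this band, while $\lambda_1(q_c)=1-\frac12\bar q_c+O(T^3)$ is above it. Since $\lambda_1$ is continuous, its range joins the band to $\lambda_{\max}=\max_\kappa\lambda_1(\kappa)$. By Theorem 2 there is no spectrum outside $[0,\lambda_{\max}]$.

It remains to bound $\lambda_{\max}$ from above. If $\hat Q(\kappa)\ge CT^2$ with $C$ large, then $1-\lambda_1(\kappa)\ge\bar q_c$. Otherwise $\bar\kappa\lesssim T^2$, and (2) gives $1-\lambda_1(\kappa)\ge\frac12\bar q_c-O(T^3)$. ∎

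## 7. Summary and Conclusions

We have determined the upper edge of the zero-field mass spectrum at low temperature. The heavy band of [2] has a counterpart near $T=0$, with one mode in each LA block, which runs from $1-O(T)$ up to $1-\frac12(1-q_c)+O(T^3)$. In the outer region its distance from the ceiling is asymptotically half the spectrum of $Q^{ab}$. The light band widens until it overlaps the heavy one.

The positive eigenvalue of [4] corresponds to this heavy mode, and its eigenvector is indeed almost constant. Its limit, however, is $1$ and not $\alpha-1$. The null LA eigenvalue of [4] is replaced by strictly positive longitudinal masses, with a bounded number above any fixed threshold for each decade of $1-Q$. In this sense the outer region remains as far from replica symmetry at $T\to0$ as its $\ln(1/T)$ scales suggest.

Zero field is essential for the ceiling. In a strong field the replica symmetric longitudinal mass $1-\beta^2\,\mathbb E[(1-m^2)(1-3m^2)]$ exceeds 1. Our results concern the replica Hessian, and say nothing directly about fluctuations at finite size. We have not optimized $T_0$, nor identified the sharp constants in Theorem 4 or in $1-\lambda_1(0)\asymp T$.

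## Appendix A. Estimates at one overlap

We prove Lemma 1 for $t>0$; the case $t=0$ follows by continuity. An even log-concave function $F$ decreases on $[0,\infty)$ and satisfies

$$F(0)F(y+w)\le F(y)F(w),\qquad y,w\ge0. \tag{A.1}$$

By (P3) and the convexity of $\Phi$, the functions $m'$ and $P\sqrt{m'}$ are even and log-concave. So is the probability density $\pi=Pm'/\chi$, and

$$\pi(y)/\pi(0)\le\sqrt{m'(y)/\sigma}\le m'(y/2)/\sigma. \tag{A.2}$$

*(b)* We have $\int_0^\infty m'\,dy=1$. Integrating (A.1) over $w$, with $F=m'$, gives $\sigma(1-m)\le m'$. Hence $1-m\le e^{-\sigma y}$. Integrating (A.2) gives $\pi(0)\ge\sigma/4$. With $F=\pi$, (A.1) gives $\int_{|w|>y}\pi\le e^{-2\pi(0)y}\le e^{-\sigma y/2}$.

*(a)* By (P1), $1/\chi=\int m'\pi\le\sigma$. By (A.2) and (A.1),

$$\int m'\pi\ge\sigma\int\pi^3/\pi(0)^2\ge\sigma\int\pi(3y)\,dy=\sigma/3 .$$

Next, $\bar t=\mathbb E(1-m_t^2)\le2\chi/\sigma\le2\chi^2$. Conversely, $1-m^2\ge(1-\sigma^2y^2)_+$, so (b) gives

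$$\bar t\ge\frac\chi\sigma\int(1-m^2)\,\pi\ge\frac{\chi}{2\sigma}\int_0^1(1-v^2)e^{-v/2}\,dv\ge\frac{\chi}{4\sigma}\ge\frac{\chi^2}{12}.$$

*(c)* Equation (5) at $y=0$ gives $\gamma\le\sigma$, and (a) bounds $\sigma$. Beyond $q_c$ both equal $\beta=\sigma(q_c)$. For the lower bound,

$$49\,\bar t\,\gamma(t-)\ge\chi(1-50\bar t)-\chi(t)\ge(5-\sqrt{12})\sqrt{\bar t}.$$

*(d)* On the window $U=[t,t+\bar t/2]$, rescale time by $\bar t$ and $y$ by $\sqrt{\bar t}$. Then $m$ solves a viscous Burgers equation with $|m|\le1$ and a coefficient bounded by 6. The usual interior estimates, obtained by iterating Duhamel's formula, give the bounds on $\partial_y^km$.

Now let $\bar t>2\bar q_c$, so that $U\subset[0,q_c)$. Along $X$, the drift of $m''$ is $-3\gamma m'm''$, and that of $m'''$ is $-\gamma(4m'm'''+3m''^2)$. Put $e=\mathbb Em'''^2$. Differentiating $\mathbb Em'^2=1$ twice gives

$$\mathbb Em''^2=2\gamma\,\mathbb Em'^3,\qquad 2\dot\gamma\,\mathbb Em'^3=e-12\gamma\,\mathbb E[m'm''^2]+6\gamma^2\,\mathbb Em'^4. \tag{A.3}$$

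On $U$ we thus have $\mathbb Em''^2\le2\gamma\sigma\lesssim1/\bar t$. Integrating $\frac d{dv}\mathbb Em''^2=e-6\gamma\,\mathbb E[m'm''^2]$ gives $\int_Ue\lesssim1/\bar t$. Also,

$$\dot e\ge-8\gamma\sigma e-6\gamma\|m'''\|_\infty\,\mathbb Em''^2\ge-C\big(e/\bar t+\bar t^{-3}\big).$$

Hence $e(t)\lesssim e(v)+\bar t^{-2}$ for all $v\in U$, and averaging over $v$ gives $e(t)\lesssim\bar t^{-2}$. Finally, $\mathbb Em'^4\le\sigma^2$, and $\mathbb Em'^3\ge1/\chi$ by the Cauchy–Schwarz inequality. So (A.3) gives $\dot\gamma\lesssim\bar t^{-3/2}$.

## Appendix B. Comparison with a Gaussian field

We prove Lemma 2, with constants depending on $\theta$. Put $a=\max(0,r-\bar r)$ and $b=s+\bar s/2$. Then $b-a\le2\bar r$, and $\gamma\le\sigma\lesssim\bar r^{-1/2}$ on $[0,b]$.

By (10) and the supermartingale property, $\mathbb E[m_rm_sm'_t]$ decreases with $t\ge s$. Moreover $\frac d{dv}\mathbb Em'_v\ge-\gamma\sigma\,\mathbb Em_v'$, so $\mathbb Em'_b\gtrsim\mathbb Em'_t$ for $s\le t\le b$. It therefore suffices to prove $\tilde{\mathbb E}[m_rm_s]\gtrsim r$ for $t\ge b$, where $\tilde{\mathbb E}$ refers to the law tilted by $m'_t$.

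By (6), this law is Wiener measure multiplied by even one-time weights. After discretizing time, it is a ferromagnetic chain with even single-site measures. For such a chain, the Griffiths–Ginibre inequality [13] states that $\langle FG\rangle\ge\langle F\rangle\langle G\rangle$ whenever $F,G$ are products of one-site functions, each even or odd, and nonnegative and nondecreasing on $[0,\infty)$. It follows that $\tilde{\mathbb E}[m_rm_s]$ can only decrease if we insert the weight

$$\exp\Big(-N(B_a^2+B_b^2)-\int_{(a,b)}\big[\tfrac12\sigma(v)B_v^2-\Phi(v,B_v)+\Phi(v,0)\big]d\gamma(v)\Big).$$

As $N\to\infty$, the path on $[a,b]$ becomes a centred Gaussian process. Its covariance $G$ is the Dirichlet Green function of $-d^2/dv^2+\sigma\,d\gamma$ on $(a,b)$. In particular $G(v,v)\le(b-a)/4\le\bar r/2$.

We have $G(r,s)=\phi_-(r)\phi_+(s)/\phi_-(b)$, where $\phi_-$ and $\phi_+$ are the homogeneous solutions that vanish with unit slope at $a$ and $b$. By convexity, $\phi_-(r)\ge r-a$ and $\phi_+(s)\ge b-s$. By Gronwall's inequality,

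$$\phi_-(b)\le(b-a)\exp\Big[(b-a)\int_{(a,b)}\sigma\,d\gamma\Big]\lesssim b-a .$$

Hence $G(r,s)\gtrsim r-a\ge r\bar r$.

Let $k(y)$ be $y/\sqrt{\bar r}$ truncated to $[-1,1]$. By Lemma 1, $m(r,y)$ and $m(s,y)$ are $\gtrsim k(y)$ for $y\ge0$. By reflection we may replace both by $k$. Interpolating in the covariance $\rho$ of the pair $(B_r,B_s)$, at fixed variances, gives

$$\mathbb E[k(B_r)k(B_s)]=\frac1{\bar r}\int_0^{G(r,s)}\mathbb P_\rho\big(|B_r|,|B_s|<\sqrt{\bar r}\big)\,d\rho\ge\frac{G(r,s)}{2\bar r}\gtrsim r .$$

Here we used that each variable exceeds $\sqrt{\bar r}$ in modulus with probability below $0.16$.

## Appendix C. Increments of the kernel

We prove Lemma 3. Put $\delta=s-r$ and $D=m_s-m_r$, so that $\mathbb ED^2=\delta$.

*(a)* For $t\ge s$ we have $\eta^s_t-\eta^r_t=Dm'_t$. By (5), these times contribute $\mathbb E[D^2m'_s]\le\sigma(s)\delta$ to the squared norm. For $t\le s$, $2(\eta^s_t-\eta^r_t)$ is the Itô integrand of the martingale $\mathbb E[D^2|\mathcal F_t]$. These times contribute at most $\frac14\gamma(s)\,\mathbb ED^4\le\gamma(s)\delta\le\sigma(s)\delta$.

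*(b)* This is a form of Berman's local nondeterminism [14]. For $t\ge s$, a linear combination of the $\eta^v$ with $v\le r$ has the form $h\,m'_t$, with $h$ measurable at time $r$. By (5), the squared distance is at least $\inf_h\mathbb E[(m_s-h)^2m'_s]$.

Write $\sigma=\sigma(s)$. By Lemma 1(a,b), the event $|X_r|\le1/(4\sigma)$ has probability $\gtrsim\chi(r)/\sigma(r)\gtrsim\bar s$. For $\delta\le c\bar s$, the drift moves $X$ by at most $\sqrt\delta$ during $[r,s]$, and $4\sqrt\delta\le1/(4\sigma)$.

The two events $\pm(W_s-W_r)\in[2\sqrt\delta,3\sqrt\delta]$ have a fixed positive probability and are independent of $\mathcal F_r$. On them, $\pm(X_s-X_r)\ge\sqrt\delta$ and $|X_s|\le1/(2\sigma)$. For $|y|\le1/(2\sigma)$, Lemma 1(b) gives $m'(s,y)\ge\sigma(1-\sigma|y|)\ge\sigma/2$. Whatever the value of $h$, we therefore have $|m_s-h|\ge\sigma\sqrt\delta/2$ on one of the two events. Hence

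$$\mathbb E[(m_s-h)^2m_s']\gtrsim\bar s\,\sigma^3\delta\asymp\delta/\sqrt{\bar s}.$$
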